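# An exact stability criterion for two-timescale stochastic approximation with arbitrary fast dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition on a scaling limit for all two-timescale stochastic approximation schemes with that limit to be stable. Earlier criteria, beginning with Lakshminarayanan and Bhatnagar (2017), require the fast ODE to have a unique globally attracting equilibrium. Here it may have several attractors, oscillate, or be chaotic. The condition takes one form when the ratio of the step-sizes is regular, for example monotone, and a strictly stronger form when the step-sizes are unrestricted. Both forms are Lyapunov inequalities, and both apply to martingale and Markov noise.

*Keywords:* Two-timescale stochastic approximation; stability of iterates; limiting ODE; chain recurrence; converse Lyapunov theorem

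## 1. Introduction

Actor-critic methods, bilevel optimization and learning in games all update an inner variable quickly and an outer variable slowly. Their common form is

$$x_{n+1}=x_n+a_n[h(z_n)+\xi^{(1)}_n],\qquad y_{n+1}=y_n+b_n[g(z_n)+\xi^{(2)}_n], \tag{1}$$

where $z_n=(x_n,y_n)\in\mathbf R^{d_1}\times\mathbf R^{d_2}$, the $\xi_n^{(i)}$ are noise terms, and $\varepsilon_n:=b_n/a_n\to0$. The scheme is *stable* if $\sup_n|z_n|<\infty$ almost surely. Convergence theorems for (1) usually take stability as a hypothesis, so it has to be established separately.

Lakshminarayanan and Bhatnagar (2017) gave a sufficient condition in terms of the behavior of $h$ and $g$ at infinity. It requires the inner dynamics to settle at a single point that depends on the outer variable in a Lipschitz manner. An inner loop that is multistable or cyclic at large scale is therefore excluded. We drop this requirement and determine exactly which behaviors at infinity guarantee stability.

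Section 2 reviews earlier work, and Section 3 gives the assumptions and the criterion. Section 4 constructs Lyapunov functions. Section 5 proves sufficiency (Theorem 7) and necessity (Theorem 9), which together give the main result (Theorem 10). Section 6 recovers the 2017 theorem and treats two examples outside its scope. Section 7 concludes.

## 2. Overview of the ODE method

**Convergence analysis.** The ODE method compares $x_n$ with the solutions of $\dot x=h(x,y)$ for frozen $y$. If these converge to a point $\lambda(y)$, then $y_n$ follows $\dot y=g(\lambda(y),y)$ (Borkar, 1997). Yaji and Bhatnagar (2020) allow set-valued fast attractors, and Borkar (2024) averages $g$ over invariant measures of the fast ODE. All three assume stability. For singularly perturbed ODEs, averaging over invariant measures is due to Artstein and Vigodner (1996), and Artstein (1998) used it to study asymptotic stability.

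**Stability analysis.** Borkar and Meyn (2000) proved stability on one timescale by rescaling large iterates. The two-timescale version is the following.

**Theorem 1** (Lakshminarayanan & Bhatnagar, 2017, Theorem 10). *The scheme (1) is stable under these conditions.*

- **A1** *$h$ and $g$ are Lipschitz.*
- **A2** *The noise terms are martingale differences with conditional second moments at most $K(1+|z_n|^2)$.*
- **A3** *$a_n,b_n>0$, $\sum a_n=\sum b_n=\infty$, $\sum(a_n^2+b_n^2)<\infty$ and $\varepsilon_n\to0$.*
- **A4** *$h(cz)/c\to h_\infty(z)$ locally uniformly as $c\to\infty$. Each ODE $\dot x=h_\infty(x,y)$ has a globally asymptotically stable equilibrium $\lambda_\infty(y)$, where $\lambda_\infty$ is Lipschitz and $\lambda_\infty(0)=0$.*
- **A5** *$g(c\lambda_\infty(y),cy)/c\to g_\infty(y)$ locally uniformly, and the origin is globally asymptotically stable for $\dot y=g_\infty(y)$.*

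Deb, Ganesh and Bhatnagar (2021) treat more timescales. Mahadevan, Chen, Liu and Zhang (2026) treat Markov noise, building on Liu, Chen and Zhang (2025). Vidyasagar (2026) allows biased noise and growing variances, assuming Lyapunov functions for exponentially stable subsystems. Each of these multi-timescale results keeps a unique attracting fast equilibrium and gives sufficient conditions.

## 3. Assumptions and contributions

Fix a map $F=(H,G):\mathbf R^{d_1+d_2}\to\mathbf R^{d_1}\times\mathbf R^{d_2}$ with Lipschitz constant $L\ge1$ and $F(cz)=cF(z)$ for $c>0$. It plays the role of the scaling limit of $(h,g)$. Norms are Euclidean, and $S$ is the unit sphere. We write $\varphi_t$ for the flow of $\dot x=H(x,y)$, $\dot y=0$.

**D1** A *$\delta$-path over $y$* is a Lipschitz curve $\gamma:[0,T]\to\mathbf R^{d_1}$, $T>0$, such that $(\gamma(t),y)$ is never zero and
$$\operatorname*{ess\,sup}_t\frac{|\dot\gamma(t)-H(\gamma(t),y)|}{|(\gamma(t),y)|}<\delta .$$
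It is a *$\delta$-loop based at $(\gamma(0),y)$* if $\gamma(T)=\gamma(0)$. Let $\mathcal R$ be the cone of points at which a $\delta$-loop is based for every $\delta>0$. This is a scale-invariant version of the chain recurrent set of Conley (1978).

Put $\rho_n=1+\max_{k\le n}|z_k|$. An interval of indices $[n,m)$ is an *$a$-window* if $\sum_{k=n}^{m-1}a_k\le1$, and $b$-windows are defined likewise.

**B1** $|h(z)|+|g(z)|\le C(1+|z|)$. As $c\to\infty$ and $z'\to z$, we have $h(cz')/c\to H(z)$ for every $z\ne0$, and $g(cz')/c\to G(z)$ for every $z\in\mathcal R$.

**B2** $a_n,b_n>0$, $a_n\to0$, $\varepsilon_n\to0$ and $\sum b_n=\infty$.

**B3** Almost surely on the event $\{\rho_n\to\infty\}$,
$$\lim_{n\to\infty}\ \sup_{m:\ [n,m)\text{ an }a\text{-window}}\ \frac1{\rho_m}\Big|\sum_{k=n}^{m-1}a_k\xi_k^{(1)}\Big|=0,$$
and the same holds for $b_k\xi_k^{(2)}$ over $b$-windows.

For given step-sizes, an *$F$-scheme* is a recursion (1) satisfying B1 and B3. Condition B3 is the Kushner–Clark condition (see Kushner & Yin, 2003), normalized by the running maximum of the iterates. Proposition 11 verifies it for martingale and Markov noise. We call the step-sizes *regular* if the following also holds.

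**B4** The supremum of $\sum_{k=n}^{m-1}|\varepsilon_{k+1}-\varepsilon_k|$ over $b$-windows $[n,m)$ tends to zero as $n\to\infty$.

Every eventually monotone ratio $\varepsilon_n\to0$ satisfies B4. We now state the criterion.

**D2** Let $\mathcal H$ be the space of functions that are $C^\infty$ off the origin and positively homogeneous of degree two. We call $V\in\mathcal H$ a *descent function* if, for some $\delta>0$,
$$\langle\nabla_xV(z),H(z)\rangle\le-\delta|z|\,|\nabla_xV(z)|\qquad(z\neq0). \tag{2}$$
It is *positive* if $V>0$ off the origin. Put $Z(V)=\{z\ne0:\nabla_xV(z)=0\}$.

**D3** A *certificate* for $F$ is a pair $(V,W)$, with $V$ a positive descent function and $W\in\mathcal H$, such that
$$\langle\nabla_yV,G\rangle+\langle\nabla_xW,H\rangle<0\quad\text{on }Z(V). \tag{3}$$

Thus the fast motion decreases $V$ wherever $\nabla_xV\ne0$, and the slow motion must decrease it elsewhere. The term in $W$ allows the latter decrease to hold only on average along fast orbits.

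Theorem 10 shows that, among step-sizes satisfying B2, every $F$ falls into one of three cases.

1. There is a certificate with $W=0$. Then every $F$-scheme is stable, whatever the step-sizes.
2. There is a certificate, but none with $W=0$. Then every $F$-scheme with regular step-sizes is stable, and some $F$-scheme with step-sizes satisfying A3 diverges.
3. There is no certificate. Then for every choice of step-sizes some $F$-scheme diverges.

Theorem 1 is a special instance of the first case.

The proofs borrow several devices. Separating non-recurrent points by Lyapunov functions follows Conley (1978); see Bernard and Suhr (2018) for cone fields. We smooth a worst-case value function in the spirit of Clarke, Ledyaev and Stern (1998), and homogenize it by the integral of Rosier (1992). The function $V+\varepsilon_nW$ is a perturbed Lyapunov function in the sense of Kushner and Yin (2003). Scaling by a running maximum appears in Lakshminarayanan and Bhatnagar (2017) and Mahadevan et al. (2026).

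## 4. Results on the ODE with a frozen input

In this section $\pi_\eta$ denotes a smooth probability density supported in the ball of radius $\eta$. The first lemma collects elementary properties of descent functions.

**Lemma 2.** *Let $V,V'$ be descent functions, and let $V$ satisfy (2) with constant $\delta$.*

(i) *$V$ is nonincreasing along $\delta$-paths, and every $\delta$-loop lies in $Z(V)$. In particular, $\mathcal R\subset Z(V)$.*

(ii) *$V+V'$ is a descent function, and $Z(V+V')=Z(V)\cap Z(V')$.*

(iii) *On $Z(V)$ we have $\langle\nabla_yV,y\rangle=2V$. If $V$ is positive, then $y\ne0$ on $Z(V)$, and $Z(V)\cap\{|y|=1\}$ is compact.*

**Proof.** (i) If $\delta'<\delta$ is the essential supremum in D1, then $\frac d{dt}V\le-(\delta-\delta')|z||\nabla_xV|$ almost everywhere along the path.

(ii) With $\delta_0$ the smaller of the two constants, $\langle\nabla_x(V+V'),H\rangle\le-\delta_0|z|(|\nabla_xV|+|\nabla_xV'|)$. Both claims follow.

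(iii) The identity is Euler's formula. For positive $V$ it shows that $|y|$ is bounded away from zero on the compact set $Z(V)\cap S$. ∎

The next lemma shows that descent functions detect non-recurrent points.

**Lemma 3.** *Suppose a positive descent function exists. If $z_*=(x_*,y_*)\notin\mathcal R$ and $y_*\neq0$, then some descent function $Q$ has $\nabla_xQ(z_*)\ne0$.*

**Proof.** By scaling, assume $|y_*|=1$. Take $\delta$ small, so that no $\delta$-loop is based at $z_*$. Let $A$ be the set of endpoints of $\delta$-paths over $y_*$ that start at $x_*$. It is open, since a small linear term can be added to a path, and it is bounded by Lemma 2(i). Also $x_*\notin A$, and $-\mathbf 1_A$ is nonincreasing along $\delta$-paths over $y_*$.

For small $\tau>0$ put $x^\pm=x_*\pm\tau H(z_*)$. Straight $\delta$-paths lead from $x_*$ to $x^+$, and from every point near $x^-$ to $x_*$. Hence $x^+\in A$, and a neighborhood of $x^-$ misses $A$. For small $\eta\le\tau$, the function $q_0=-\mathbf 1_A*\pi_\eta$ therefore equals $-1$ at $x^+$ and $0$ at $x^-$.

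Choose $x'\in[x^-,x^+]$ with $\nabla q_0(x')\ne0$, and set $q(x)=q_0(x+x'-x_*)$. Then $q$ has compact support and $\nabla q(x_*)\neq0$. Moreover $q(x)$ is an average of $-\mathbf 1_A(x-w)$ over vectors $w=O(\tau)$.

Let $z=(x,y)$ with $|y|=1$ and $|y-y_*|\le\tau$, and let $|u|\le\delta|z|/2$. Since $|z|\ge1$, for $\tau$ small independently of $z$ we have
$$|H(z)+u-H(x-w,y_*)|\le\tfrac\delta2|z|+L(|w|+\tau)<\delta(|z|-|w|).$$
So a short segment from $x-w$ with velocity $H(z)+u$ is a $\delta$-path over $y_*$, for a duration independent of $w$. Averaging over $w$ and differentiating gives $\langle\nabla q(x),H(z)+u\rangle\le0$. Maximizing over $u$ gives
$$\langle\nabla q(x),H(z)\rangle\le-\tfrac\delta2|z||\nabla q(x)|.$$

Take a smooth $\theta\ge0$ supported within $\tau$ of $y_*$, with $\theta(y_*)=1$. Define $Q(z)=|y|^2\theta(y/|y|)q(x/|y|)$ and $Q(x,0)=0$. This function vanishes near every $(x,0)\ne0$, so it belongs to $\mathcal H$, and it has the required properties. ∎

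As a consequence, it is enough to check (3) uniformly on $\mathcal R$, and the values of $g$ away from $\mathcal R$ do not matter. For $g$ as in B1 and $z\neq0$, let $\mathcal G(z)$ be the set of limit points of $g(cz')/c$ as $c\to\infty$ and $z'\to z$.

**Lemma 4.** *Let $V$ be a positive descent function and $W\in\mathcal H$. Suppose the left side of (3) is at most $-c|z|^2$ on $\mathcal R$, where $c>0$. Then there is a positive descent function $\tilde V$ with*
$$\langle\nabla_y\tilde V(z),v\rangle+\langle\nabla_xW(z),H(z)\rangle<0\qquad(z\in Z(\tilde V),\ v\in\mathcal G(z)). \tag{4}$$
*In particular, the choice $g=G$ yields a certificate $(\tilde V,W)$.*

**Proof.** The map $\mathcal G$ has closed graph, is bounded on $S$, is homogeneous of degree one, and equals $\{G\}$ on $\mathcal R$. Let $S_0$ consist of the $z\in Z(V)\cap S$ for which $\langle\nabla_yV,v\rangle+\langle\nabla_xW,H\rangle\ge-c/2$ for some $v\in\mathcal G(z)$. This set is compact and misses both $\mathcal R$ and $\{y=0\}$.

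By Lemma 3, a finite cover and Lemma 2(ii), there is a descent function $Q$ with $Z(Q)\cap S_0=\emptyset$. Choose $\kappa>0$ so small that $\tilde V=V+\kappa Q$ is positive and $\kappa|\nabla_yQ(z)||v|<c/2$ for $z\in S$, $v\in\mathcal G(z)$. Since $Z(\tilde V)=Z(V)\cap Z(Q)$, inequality (4) holds on $S$. It extends by homogeneity. ∎

The function $W$ comes from time averages.

**Lemma 5.** *Let $V$ be a positive descent function and $f=\langle\nabla_yV,G\rangle$. Suppose $\int f\,d\mu<0$ for every ergodic probability measure $\mu$ of $\varphi$ with compact support in $\{|y|=1\}$. Then $(V,W)$ is a certificate for some $W$.*

**Proof.** By ergodic decomposition, the inequality holds for all invariant probability measures with compact support in $\{|y|=1\}$. The set $Z_1=Z(V)\cap\{|y|=1\}$ is compact, and forward orbits from it remain in a compact set by Lemma 2(i).

Put $f_T=T^{-1}\int_0^Tf\circ\varphi_t\,dt$. For some $T$ we have $f_T<0$ on $Z_1$. Otherwise, a weak limit of empirical measures of longer and longer orbit segments would be invariant and have $\int f\,d\mu\ge0$.

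The function $W_0=\int_0^T(1-t/T)f\circ\varphi_t\,dt$ is locally Lipschitz on $\{y\ne0\}$, and its derivative along $\varphi$ is $f_T-f$. So $\langle\nabla_xW_0,H\rangle=f_T-f$ almost everywhere. Since $H$ is Lipschitz,
$$\langle\nabla_x(W_0*\pi_\eta),H\rangle=(f_T-f)*\pi_\eta+O(\eta)\quad\text{on }Z_1 .$$
Take $\eta$ small and multiply $W_0*\pi_\eta$ by a cutoff equal to one near $Z_1$. This gives a smooth, compactly supported $W_1$ with $f+\langle\nabla_xW_1,H\rangle<0$ on $Z_1$. Finally set $W(z)=|y|^2W_1(z/|y|)$ and $W(x,0)=0$. ∎

We next describe the motions available to an $F$-scheme at large scale. It can follow a fast path with $y$ frozen, or it can go around a loop many times while $y$ drifts.

**D4** A *fast $\delta$-move* goes from $(\gamma(0),y)$ to $(\gamma(T),y)$ along a $\delta$-path over $y$.

**D5** A *slow $\delta$-move* goes along a segment from $(x,y)$ to $(x,y+sv)$, $s>0$. It requires a closed curve $\gamma:[0,T]\to\mathbf R^{d_1}$ with $\gamma(0)=x$, and a continuous $T$-periodic weight $\omega$ with values in $(0,1]$. For every $y'\in[y,y+sv]$, the curve $\gamma$ must be a $\delta$-loop over $y'$ and
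$$|v-\bar G(y')|<\delta\min_t|(\gamma(t),y')|,\qquad\text{where}\quad \bar G(y')=\frac{\int_0^T\omega(t)G(\gamma(t),y')\,dt}{\int_0^T\omega(t)\,dt}.$$

**D6** A *$\delta$-itinerary* is a finite, possibly empty, succession of $\delta$-moves. Its *points* are the points $(\gamma(t),y)$ of D4 and $(\gamma(t),y')$ of D5. Let $\Gamma_w(\delta)$ be the supremum of $|z'|/|z|$ over $\delta$-itineraries from any $z\ne0$ to any $z'$. Let $\Gamma_u(\delta)$ be the same supremum when only the uniform weight $\omega\equiv1$ is allowed.

A bound on these gains produces a certificate.

**Lemma 6.** *If $\Gamma_u(\delta)<\infty$ for some $\delta>0$, then $F$ has a certificate. If $\Gamma_w(\delta)<\infty$ for some $\delta>0$, it has one with $W=0$.*

**Proof.** Assume $\delta\le1$. Let $K\ge1$ be the gain in question, and use only the corresponding weights.

*Step 1: a value function.* Let $V_0(z)$ be the supremum of $|z'|^2$ over $\delta$-itineraries from $z$ to $z'$, with $V_0(0)=0$. Then $|z|^2\le V_0(z)\le K^2|z|^2$, and no move increases $V_0$. The inequalities in D1 and D5 are strict, so a small translate of an itinerary is an itinerary. Hence $V_0$ is lower semicontinuous, and in particular measurable.

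Put $\eta=\delta/(40LK^2)$ and $V_1=V_0*\pi_\eta$. Then $V_1(z)\to\infty$ as $|z|\to\infty$, and $V_1(z)\ge1$ implies $|z|\ge1/(2K)$.

*Step 2: two inequalities.* Fix $z$ with $|z|\ge1/(2K)$, and let $w=(w_1,w_2)$ range over $|w|\le\eta$. We have $\frac\delta2|z|+L\eta<\delta(|z|-\eta)$. So for $|u|\le\delta|z|/2$, a short segment from $z-w$ with velocity $(H(z)+u,0)$ is a fast $\delta$-move, for a duration independent of $w$. As in Lemma 3, this gives
$$\langle\nabla_xV_1(z),H(z)\rangle\le-\tfrac\delta2|z||\nabla_xV_1(z)|. \tag{5}$$

Next let $\gamma$ be a $(\delta/2)$-loop based at $z$, with an allowed weight, and put $N=\min_t|(\gamma(t),y)|$. From each point of the loop, $z$ can be reached by a fast move. Therefore $N\ge|z|/K$, and so $L\eta\le\delta N/20$.

Let $v=\bar G(y)+u$ with $|u|\le\delta N/2$, and let $s|v|\le\eta$. For $y'\in[y-w_2,y-w_2+sv]$, the point $(\gamma(t)-w_1,y')$ is within $2\eta$ of $(\gamma(t),y)$. Also $\frac\delta2r+2L\eta<\delta(r-2\eta)$ for all $r\ge N$. Thus the curve $\gamma-w_1$ meets both requirements of D5, and there is a slow $\delta$-move from $z-w$ to $z-w+(0,sv)$. Average over $w$, let $s\downarrow0$ and maximize over $u$ to obtain
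$$\langle\nabla_yV_1(z),\bar G(y)\rangle\le-\tfrac\delta{2K}|z||\nabla_yV_1(z)|. \tag{6}$$

*Step 3: homogenization.* Let $\alpha$ be smooth and nondecreasing, with $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$. Define
$$V(z)=\int_0^\infty t^{-3}\alpha(V_1(tz))\,dt. \tag{7}$$
Then $V\in\mathcal H$ is positive, and $\nabla V(z)=\int_0^\infty t^{-2}\alpha'(V_1(tz))\nabla V_1(tz)\,dt$. Only points with $|tz|\ge1/(2K)$ contribute.

The curve $t\gamma$ is a $(\delta/2)$-loop based at $tz$, with average $t\bar G(y)$. Apply (5) and (6) at $tz$, divide by $t$, and integrate. By the triangle inequality, both inequalities hold for $V$, now with no lower bound on $|z|$. So $V$ is a descent function with constant $\delta/2$.

By Lemma 2(i) and (iii), $|z||\nabla_yV|\ge2V$ on every $(\delta/2)$-loop. Hence, for each such loop based at $z$,
$$\langle\nabla_yV(z),\bar G(y)\rangle\le-(\delta/K)V(z). \tag{8}$$

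*Step 4: arbitrary weights.* Let $\omega$ concentrate at the base point. Then (8) gives $\langle\nabla_yV,G\rangle\le-(\delta/K)V$ on $\mathcal R$, and Lemma 4 applies with $W=0$.

*Step 5: uniform weights.* A $(\delta/2)$-loop over $y$ is also one over every nearby $y'$, so $V(\cdot,y')$ is constant along it. Differentiating in $y'$ shows that $\nabla_yV$ is constant along the loop.

Let $\mu$ and $f$ be as in Lemma 5. By the theorems of Poincaré and Birkhoff, there is an orbit $\varphi_tz=(x(t),y)$ along which the time averages of $f$ and $G$ converge to their $\mu$-integrals, and for which $x(T_k)\to x(0)$ for some $T_k\to\infty$. For large $k$, the curve
$$\gamma_k(t)=x(t)+(t-T_k+1)_+\,(x(0)-x(T_k)),\qquad0\le t\le T_k,$$
is a $(\delta/2)$-loop based at $z$. Thus $\nabla_yV$ is constant on the forward orbit. The uniform averages of $G$ along $\gamma_k$ converge to $\int G\,d\mu$, so (8) gives
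$$\int f\,d\mu=\Big\langle\nabla_yV(z),\int G\,d\mu\Big\rangle<0 .$$
Lemma 5 completes the proof. ∎

## 5. Main results

We first derive stability from a certificate, and then construct a divergent scheme when the gain is infinite.

### 5.1. Stability analysis

**Theorem 7.** *Assume B1–B3, and let $(V,W)$ be a certificate. If $W=0$, or if B4 holds, then $\sup_n|z_n|<\infty$ almost surely.*

**Proof.** Since $\mathcal R\subset Z(V)$ and $Z(V)\cap S$ is compact, Lemma 4 applies. We may therefore assume that $V$ itself satisfies (4). Fix a sample path on which $\rho_n\to\infty$ and the limits in B3 hold. We derive a contradiction.

*Step 1: removing the noise.* Define $r_n=(r_n^{(1)},r_n^{(2)})$ by $r_0=0$ and
$$r^{(1)}_{n+1}=(1-a_n)r^{(1)}_n+a_n\xi^{(1)}_n,\qquad r^{(2)}_{n+1}=(1-b_n)r^{(2)}_n+b_n\xi^{(2)}_n .$$
Cut the large indices into consecutive $a$-windows $[n,n')$, each with $\sum a_k\ge1/2$. For $n\le m\le n'$, the weights $\prod_{k<j<m}(1-a_j)$ are monotone in $k$ and at most one. Summation by parts and B3 give
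$$\frac{|r_m^{(1)}|}{\rho_m}\le\prod_{k=n}^{m-1}(1-a_k)\,\frac{|r_n^{(1)}|}{\rho_n}+o(1).$$
At $m=n'$ the product is at most $e^{-1/2}$, so $r_n^{(1)}=o(\rho_n)$. The same argument with $b$-windows gives $r_n^{(2)}=o(\rho_n)$.

The sequence $\tilde z_n=z_n-r_n$ satisfies
$$\tilde z_{n+1}=\tilde z_n+(a_nu_n,b_nv_n),\qquad u_n=h(z_n)+r_n^{(1)},\quad v_n=g(z_n)+r_n^{(2)}.$$
In particular, $|\tilde z_{n+1}-\tilde z_n|=o(\rho_n)$.

*Step 2: drift.* Put $E_n=V+\varepsilon_nW$. There are $c_1,c_2>0$ with $c_1|z|^2\le E_n(z)\le c_2|z|^2$ for all large $n$. Fix $\theta>0$ with $32c_2\theta^2<c_1$, and call $n$ *high* if $|\tilde z_n|\ge\theta\rho_n$. We claim that for some $c>0$ and all large high $n$,
$$E_n(\tilde z_{n+1})-E_n(\tilde z_n)\le-c\,b_n\rho_n^2. \tag{9}$$

Write $\hat u_n=u_n/\rho_n$ and $\hat v_n=v_n/\rho_n$. By the mean value theorem and homogeneity, the left side divided by $b_n\rho_n^2$ equals
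$$\varepsilon_n^{-1}\langle\nabla_xV(\zeta_n),\hat u_n\rangle+\langle\nabla_yV(\zeta_n),\hat v_n\rangle+\langle\nabla_xW(\zeta_n),\hat u_n\rangle+O(\varepsilon_n), \tag{10}$$
where $\zeta_n=z_n/\rho_n+o(1)$.

If the claim fails, (10) has nonnegative lower limit along some sequence of high indices. By B1, we can pass to a subsequence with $\zeta_n\to z\ne0$, $\hat u_n\to H(z)$ and $\hat v_n\to v\in\mathcal G(z)$. By (2), the first term of (10) is eventually at most $-\frac\delta2\varepsilon_n^{-1}|z||\nabla_xV(\zeta_n)|$.

If $z\notin Z(V)$, this term tends to $-\infty$ and the others are bounded. If $z\in Z(V)$, it is nonpositive, and the sum of the others has a negative limit by (4). Both cases are contradictory, which proves (9).

*Step 3: no new records.* Let $e_n=E_n(\tilde z_n)$. For large high $n$, $e_n$ is comparable to $\rho_n^2$. So (9) gives
$$e_{n+1}\le e_n\exp\big(-c'b_n+C'|\varepsilon_{n+1}-\varepsilon_n|\big),$$
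with $c'>0$, and with $C'=0$ if $W=0$. Under B4, cutting $[n,m)$ into $b$-windows shows that
$$\sum_{k=n}^{m-1}|\varepsilon_{k+1}-\varepsilon_k|\le o(1)\Big(1+2\sum_{k=n}^{m-1}b_k\Big)$$
as $n\to\infty$, uniformly in $m$. In either case, $e_m\le2e_n$ whenever $n$ is large and all indices in $[n,m)$ are high.

There are arbitrarily large $m$ with $\rho_m=1+|z_m|$, and for these $e_m\ge c_1\rho_m^2/4$. If all large indices were high, $e_m$ would be bounded, which is impossible. So the last index $n<m$ that is not high tends to infinity with $m$. For that index $|\tilde z_{n+1}|\le2\theta\rho_n$, and therefore
$$e_m\le2e_{n+1}\le8c_2\theta^2\rho_m^2<c_1\rho_m^2/4 .$$
This is the required contradiction. ∎

**Remark.** Errors in the fast update may be far larger than the entire slow drift. The factor $|\nabla_xV|$ in (2) absorbs them, so the proof never has to locate $x_n$ near a particular attractor.

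### 5.2. Instability analysis

Fix step-sizes $(a_n,\beta_n)$ satisfying B2. The next lemma shows that they can follow any itinerary, even when they are not regular.

**Lemma 8.** *Let $I$ be a nonempty $\delta$-itinerary with $\delta\le1$, let $\omega_*\in(0,1]$ be a lower bound for its weights, and let $\tau>0$. For every sufficiently large $n$ there exist an index $m>n$, steps $b_j\in[\omega_*\beta_j,\beta_j]$, vectors $(u_j,v_j)$, and points $\hat z_n,\dots,\hat z_m$ of $I$, beginning at its start and finishing at its end, such that*
$$|(u_j,v_j)-F(\hat z_j)|\le5L\delta|\hat z_j|\qquad(n\le j<m), \tag{11}$$
$$\Big|\hat z_j-\hat z_n-\sum_{k=n}^{j-1}(a_ku_k,b_kv_k)\Big|\le\tau\qquad(n\le j\le m). \tag{12}$$

**Proof.** The errors in (12) add under concatenation, so it suffices to treat one move. Its points form a compact set that misses the origin. Write $t_j=\sum_{k=n}^{j-1}a_k$ and $\varepsilon_n^*=\sup_{k\ge n}\beta_k/a_k$.

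*Fast move.* Let $m$ be the first index with $t_m\ge T$. Set
$$\hat z_j=(\gamma(t_j\wedge T),y),\qquad b_j=\beta_j,\qquad v_j=G(\hat z_j).$$
Take $u_j=(\gamma(t_{j+1})-\gamma(t_j))/a_j$ for $j<m-1$, and $u_{m-1}=H(\hat z_{m-1})$. The left side of (11) is at most $\delta|\hat z_j|+O(a_j)$, and that of (12) is $O(a_{m-1}+\varepsilon^*_n)$. These estimates are uniform over subarcs of $\gamma$.

*Slow move.* Extend $\gamma$ periodically, and let $\bar\omega$ be the mean of $\omega$. Put $s_j=\bar\omega\sum_{k=n}^{j-1}\beta_k$ and $\hat y(\sigma)=y+(\sigma\wedge s)v$. Let $m$ be the first index with $s_m\ge s$. We traverse the loop at a speed $\lambda\in[1,1+\delta]$, to be chosen:
$$\hat z_j=(\gamma(\lambda t_j),\hat y(s_j)),\qquad b_j=\beta_j\omega(\lambda t_j),$$
$$u_j=\frac{\gamma(\lambda t_{j+1})-\gamma(\lambda t_j)}{a_j},\qquad v_j=G(\hat z_j)+v-\bar G(\hat y(s_j)).$$
Since $|\lambda\dot\gamma-H|\le\lambda|\dot\gamma-H|+\delta|H|$, we have $|u_j-H(\hat z_j)|\le3L\delta|\hat z_j|+O(a_j)$. Also $|v_j-G(\hat z_j)|\le\delta|\hat z_j|$ by D5. This gives (11).

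The $x$-component of the error in (12) is zero. Up to sign and an $o(1)$ overshoot, its $y$-component is
$$D_j=\sum_{k=n}^{j-1}\beta_k\psi(\lambda t_k,s_k),\qquad\psi(t,\sigma)=\omega(t)\big[G(\gamma(t),\hat y(\sigma))+v-\bar G(\hat y(\sigma))\big]-\bar\omega v .$$
The function $\psi$ is continuous, and it is periodic in $t$ with mean zero. By Fejér's theorem it is a uniform limit of finite sums of terms $c(\sigma)e^{\mathrm i\nu t}$, with $\nu\neq0$ and $c$ bounded.

The total mass $\sum_{k=n}^{m-1}\beta_k$ is bounded. Hence, for one such term and any $B\ge1$,
$$\int_1^{1+\delta}\Big|\sum_{k=n}^{j-1}\beta_kc(s_k)e^{\mathrm i\nu\lambda t_k}\Big|^2d\lambda\le C\sum_{k,l=n}^{m-1}\frac{\beta_k\beta_l}{1+|t_k-t_l|}\le C'\Big(\frac1B+(2B+1)\varepsilon_n^*\Big).$$
Letting $n\to\infty$ and then $B\to\infty$, we obtain $\max_j\int|D_j|\,d\lambda\to0$.

We also have $|D_j-D_{j'}|\le C|s_j-s_{j'}|$, and the $s_j$ do not depend on $\lambda$. Approximating them by a finite grid gives $\int\max_j|D_j|\,d\lambda\to0$. So for large $n$, some $\lambda$ makes every $D_j$ as small as desired.

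We have now reached $(\gamma(\lambda t_m),y+sv)$. A fast move along the rest of the loop leads to $(x,y+sv)$. ∎

**Theorem 9.** *Let $(a_n,\beta_n)$ satisfy B2, and fix $z_0$.*

(i) *Suppose $\Gamma_u(\delta)=\infty$ for all $\delta>0$, and take $b_n=\beta_n$. Then there are $h,g$ such that $(h,g)-F$ is $C^\infty$ and $o(|z|)$ at infinity, and the noise-free iterates (1) satisfy $|z_n|\to\infty$.*

(ii) *If $\Gamma_w(\delta)=\infty$ for all $\delta>0$, the same conclusion holds for some $b_n\in(0,\beta_n]$ with $\sum b_n=\infty$.*

**Proof.** In case (i) we use only uniform weights, so Lemma 8 applies with $\omega_*=1$.

*Step 1: nearly closed expanding itineraries.* If fast moves alone have infinite gain for every $\delta$, use only fast moves and put $K=1$. Otherwise their gain is at most some $K<\infty$ for all small $\delta$. In that case each point of a loop in a slow move has norm at least $1/K$ times that of its base point.

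An itinerary traces a continuous curve made of paths and segments, and each portion of this curve is again an itinerary. Take one that starts on $S$ and ends at norm at least $2^N$. Consider its last passages through the spheres of radii $1,2,\dots,2^N$. If $N$ is large enough, two of them have directions within $1/k$ of each other. Between these two passages the norm never falls below its initial value.

Rescale this portion, let $\delta\to0$ as $k\to\infty$, and pass to a subsequence. We obtain $\delta_k\to0$ and $\delta_k$-itineraries $I_k$ from $p_k$ to $\sigma_kq_k$, where
$$p_k,q_k\in S,\qquad\sigma_k\ge2,\qquad\lim p_k=\lim q_k .$$
Every point of $I_k$ has norm at least $1/K$.

*Step 2: concatenation.* Let $n_k\ge1$ be a threshold in Lemma 8 for $I_k$ and $\tau=1/k$. Beginning at time $n_1$, we proceed in stages. In stage $k$, apply the lemma to $I_k$ repeatedly, until the time exceeds $n_{k+1}$ and the steps $b_j$ of the stage sum to at least one. This takes finitely many repetitions, because $\sum\beta_j=\infty$. It ensures that $\sum b_j=\infty$.

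Let the $l$th application overall use $I_{k(l)}$. Multiply its points and vectors by $R_l$, where $R_1=1$ and $R_{l+1}=\sigma_{k(l)}R_l$. Define
$$z_{n_1}=p_1,\qquad z_{j+1}=z_j+(a_ju_j,b_jv_j).$$
Let $d_l$ be the distance between this sequence and $R_lp_{k(l)}$ when the $l$th application begins. By (12),
$$\frac{d_{l+1}}{R_{l+1}}\le\frac12\,\frac{d_l}{R_l}+\frac1{k(l)}+|q_{k(l)}-p_{k(l+1)}| .$$
Hence $d_l=o(R_l)$. During the $l$th application we therefore have $|z_j-\hat z_j|=o(R_l)$, while $|\hat z_j|\ge R_l/K$. Together with (11), this gives
$$|z_j|\to\infty,\qquad e_j:=\Big(\frac{x_{j+1}-x_j}{a_j},\frac{y_{j+1}-y_j}{b_j}\Big)-F(z_j)=o(|z_j|). \tag{13}$$
For $j<n_1$, take $b_j=\beta_j$ and arbitrary points $z_j$, beginning with the given $z_0$.

*Step 3: an autonomous mean field.* Perturb each $z_j$, $j\ge1$, by less than $\min(a_{j-1},b_{j-1},a_j,b_j)$, so that the points become distinct. The $e_j$ change by $O(1)$, and (13) persists.

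Since $|z_j|\to\infty$, there are smooth functions $0\le\chi_j\le1$ with disjoint supports, such that $\chi_j(z_j)=1$ and $\chi_j$ is supported within distance one of $z_j$. Set $(h,g)=F+\sum_je_j\chi_j$. The sum is locally finite and $o(|z|)$, and the noise-free recursion generates exactly the sequence $(z_j)$. ∎

We can now state the main result.

**Theorem 10.** *Let $F$ be Lipschitz and positively homogeneous of degree one, and consider step-sizes satisfying B2.*

(a) *The following are equivalent.*

1. *$F$ has a certificate.*
2. *For every regular pair of step-size sequences, all $F$-schemes are stable.*
3. *For at least one pair of step-size sequences, all $F$-schemes are stable.*
4. *$\Gamma_u(\delta)<\infty$ for some $\delta>0$.*

(b) *The following are equivalent.*

1. *$F$ has a certificate with $W=0$.*
2. *For every pair of step-size sequences, all $F$-schemes are stable.*
3. *For every pair satisfying A3, all $F$-schemes are stable.*
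4. *$\Gamma_w(\delta)<\infty$ for some $\delta>0$.*

**Proof.** In both parts, $1\Rightarrow2$ is Theorem 7, $2\Rightarrow3$ is immediate, and $4\Rightarrow1$ is Lemma 6. The recursions built in Theorem 9 are $F$-schemes, which gives $3\Rightarrow4$. For (b), start that construction from a pair $(a_n,\beta_n)$ satisfying A3; the resulting pair $(a_n,b_n)$ then satisfies A3 as well. ∎

**Remark.** Necessity concerns the class of schemes with limit $F$. A particular scheme can be stable because of its lower-order terms. The mean fields in Theorem 9 are locally Lipschitz with linear growth, but they need not be globally Lipschitz. Alternatively, one can keep $(h,g)=F$ and regard $e_j$ as noise satisfying B3.

## 6. Applications

We first verify B3 for the two standard noise models. In part (ii), the main case is a Markov chain $w_n$, and the averaging hypotheses are of the kind used by Liu et al. (2025) and Mahadevan et al. (2026).

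**Proposition 11.** (i) *A2 and A3 imply B3.*

(ii) *Assume B2, and that the variation of $\varepsilon_n$ over $b$-windows is bounded. Let the two brackets in (1) be the components of $\Phi(z_n,w_n)$, for a random sequence $w_n$. Suppose that*
$$|\Phi(z,w)-\Phi_\infty(z,w)|\le\kappa(|z|)\,\ell(w)\,(1+|z|),$$
*where $\kappa$ is bounded and vanishes at infinity, and $\Phi_\infty(\cdot,w)$ is $\ell(w)$-Lipschitz and positively homogeneous of degree one. Suppose also that, for some constant $\bar\ell$ and each $z$, the sums*
$$\sum_{k=n}^{m-1}a_k(\ell(w_k)-\bar\ell),\qquad\sum_{k=n}^{m-1}a_k(\Phi_\infty(z,w_k)-F(z)) \tag{14}$$
*tend to zero almost surely as $n\to\infty$, uniformly over $a$-windows. Then B3 holds with $(h,g)=F$.*

**Proof.** (i) The martingale $N_n=\sum_{k<n}a_k\xi_k^{(1)}/\rho_k$ is bounded in $L^2$, so it converges. Since $\rho_k$ is nondecreasing, summation by parts gives
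$$\Big|\sum_{k=n}^{m-1}a_k\xi^{(1)}_k\Big|\le2\rho_m\sup_{j\ge n}|N_j-N_n|.$$
The slow component is treated in the same way.

(ii) Work on $\{\rho_n\to\infty\}$, and put $\xi_k=\Phi(z_k,w_k)-F(z_k)$. The Lipschitz bound and a countable dense set show that, almost surely, the convergence in (14) is uniform over $|z|\le1$.

Fix a small $\tau>0$, and cut an $a$-window $[n,m)$ into at most $1+1/\tau$ pieces, each with $\sum a_k\le2\tau$. For large $n$, on a piece starting at $j$, we have $\sum a_k\ell(w_k)=O(\tau)$, and hence $|z_k-z_j|=O(\tau\rho_m)$.

In the sum $\sum a_k\xi_k$ over this piece, replacing $\Phi$ by $\Phi_\infty$ costs $o(\rho_m)$. Replacing $z_k$ by $z_j$ then costs $O(\tau^2\rho_m)$. What remains is $o(\rho_m)$, by (14) at $z_j/\rho_m$. Since $\tau$ is arbitrary, $\sum_{k=n}^{m-1}a_k\xi_k=o(\rho_m)$ uniformly over $a$-windows.

Now cut a $b$-window $[n,m)$ into $a$-windows $J$, all but the last with $\sum_Ja_k\ge1/2$. Summation by parts gives
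$$\Big|\sum_Jb_k\xi_k\Big|\le o(\rho_m)\big(\min_J\varepsilon+2\operatorname{var}_J\varepsilon\big).$$
The minima sum to at most $2+o(1)$, and the variations have bounded sum by hypothesis. ∎

Next we derive a test stated in terms of the limiting dynamics alone. Let $\mathcal A(y)$ be the set of averages $\int G\,d\mu$ over the compactly supported invariant probability measures of $\varphi$ on $\mathbf R^{d_1}\times\{y\}$.

We use the converse theorem of Clarke et al. (1998). Consider an upper semicontinuous differential inclusion with nonempty compact convex values, for which the origin is uniformly globally asymptotically stable with respect to all solutions. Then there is a smooth, proper, positive definite function whose derivative along every admissible velocity is negative off the origin. If the inclusion is homogeneous of degree one, formula (7) turns this function into a positive member of $\mathcal H$ with the same property.

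**Corollary 12.** (i) *Suppose the origin is uniformly globally asymptotically stable for $\dot x=H(x,0)$ and for $\dot y\in\mathcal A(y)$. Then $F$ has a certificate, so all $F$-schemes satisfying B2 and B4 are stable.*

(ii) *Under A1, A4 and A5, the map $F(x,y)=(h_\infty(x,y),g_\infty(y))$ satisfies B1 and has a certificate with $W=0$. Hence Theorem 7 contains Theorem 1.*

**Proof.** (i) Let $U(x)$ be a Lyapunov function of degree two for $H(\cdot,0)$. Since $H$ is Lipschitz, there are $c,K>0$ such that
$$\langle\nabla U(x),H(z)\rangle\le-c|z||\nabla U(x)|\qquad(|x|\ge K|y|,\ z\neq0).$$
Forward orbits of $\varphi$ are therefore bounded, and invariant measures exist over every $y$. Considering the maximum of $U$ on a compact invariant set shows that their supports lie in a cone $|x|\le K'|y|$, with $K'\ge K$. Weak limits of invariant measures are invariant. Thus $\mathcal A$ is homogeneous and upper semicontinuous, with nonempty compact convex values. Let $P(y)$ be a Lyapunov function of degree two for it.

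Choose $r_0$ so large that $U(x)\ge r_0P(y)$ and $z\neq0$ imply $|x|>K'|y|$. Take a smooth nondecreasing $\chi$ with $\chi=2r_0$ on $[0,r_0]$ and $\chi(r)=r$ for $r\ge3r_0$. Set
$$V(z)=P(y)\,\chi\big(U(x)/P(y)\big),\qquad V(x,0)=U(x). \tag{15}$$
Since $\nabla_xV=\chi'\nabla U$, this is a positive descent function. For $y\ne0$ it equals $2r_0P(y)$ near the supports of the invariant measures. An ergodic measure lies over a single $y$, so Lemma 5 applies.

(ii) The limit $h_\infty$ is Lipschitz and homogeneous. By uniqueness, $\lambda_\infty$ is homogeneous, so $g_\infty$ is Lipschitz and homogeneous too.

Let $x\ne\lambda_\infty(y)$, and take a smooth, proper, strict Lyapunov function for the equilibrium $\lambda_\infty(y)$. For small $\delta$, it decreases strictly along $\delta$-paths near its level set through $x$. So no $\delta$-loop is based at $(x,y)$, and $\mathcal R$ is contained in the graph of $\lambda_\infty$. Now B1 follows from A1, A4 and A5.

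Here $\mathcal A(y)=\{g_\infty(y)\}$, and the function (15) satisfies $\langle\nabla_yV,G\rangle=2r_0\langle\nabla P,g_\infty\rangle\le-c|z|^2$ on $\mathcal R$. Apply Lemma 4 with $W=0$. Together with Proposition 11(i), Theorem 7 then gives Theorem 1. ∎

We close with two examples in which A4 fails. The first shows that the criterion is strictly more general than the averaged test of Corollary 12(i).

**Example 1 (a bistable inner loop).** Let $x\in\mathbf R$ and $y\in\mathbf R^2$, and write $[u]_r$ for the projection of $u$ onto $[-r,r]$. Put
$$H=-x+[2x]_{|y|},\qquad G=M\big([x/|y|]_1\big)y,\qquad M(s)=\begin{pmatrix}-1&4s_+\\4s_-&-1\end{pmatrix},$$
where $s_\pm=\max(\pm s,0)$ and $G(x,0)=0$. The set $\mathcal R$ consists of the stable branches $x=\pm|y|$ and the unstable branch $x=0$, with the origin removed. The averaged inclusion contains $\dot y=\frac12(M(1)+M(-1))y$. This matrix has eigenvalue $1$, so the inclusion is unstable.

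Nevertheless, there is a certificate with $W=0$. Let $P_\pm$ be quadratic Lyapunov functions for the Hurwitz matrices $M(\pm1)$, and choose $B$ with $P_\pm\le B|y|^2$. Let $\chi$ decrease smoothly from $1$ to $0$ on $[1/3,2/3]$, and let $\vartheta$ increase smoothly from $0$ to $1$ on $[2,3]$, both being constant on either side. With $r=|x|/|y|$, define
$$V=P_\pm(y)+\chi(r)\big(B|y|^2-P_\pm(y)\big)+\vartheta(r)x^2\qquad(\pm x\ge0).$$

The derivative $\partial_xV$ can be nonzero only in two regions. In $1/3<r<2/3$ we have $|H|\ge|y|/3$, and in $r>2$ we have $|H|\ge|x|/2$. In both, $H\,\partial_xV\le0$. So $V$ is a positive descent function. Near the three branches it equals $P_+$, $P_-$ and $B|y|^2$, and there $G$ equals $M(1)y$, $M(-1)y$ and $-y$ on the branches themselves. Lemma 4 applies, and every $F$-scheme is stable under B2.

The second example shows that parts (a) and (b) of Theorem 10 are different.

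**Example 2 (an oscillating inner loop).** Let $x\in\mathbf C$, $y\in\mathbf R$ and $A\ge0$, and put
$$H=\Big(\mathrm i+\frac{|y|-|x|}{|y|+|x|}\Big)x,\qquad G=-y+A\operatorname{Re}x .$$
Over $y\neq0$, the recurrent set consists of the point $x=0$ and the uniformly rotating circle $|x|=|y|$. Thus $\mathcal A(y)=\{-y\}$. By Corollary 12(i), regular step-sizes give stability for every $A$.

Stability for all step-sizes holds if and only if $A<1$. For $A<1$, the function (15) with $P=y^2$ satisfies the hypothesis of Lemma 4 with $W=0$. For $A\ge1$, consider the point $(1,1)\in\mathcal R$. There $G\ge0$, while every positive descent function has $\partial_yV=2V>0$. So (3) cannot hold with $W=0$.

For $A=8$, divergence occurs even with $(h,g)=F$ and no noise. Fix a large $N$, and for $n\ge N$ take
$$a_n=\frac1n,\qquad b_n=\frac{1+\frac12\cos\log n}{n\log n},\qquad x_N=e^{\mathrm i\log N},\quad y_N=1 .$$
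Both step-size sequences decrease, and they satisfy A3. The argument of $x_n$ increases by $a_n+O(a_n^2)$ at each step, so it equals $\log n+O(1/N)$. The quantity $w_n=\log(|x_n|/y_n)$ obeys
$$w_{n+1}=w_n-a_n\tanh(w_n/2)+O(a_n/\log N)$$
as long as $|w_n|\le1$. By induction, $y_n>0$ and $w_n=O(1/\log N)$ for all $n$. Consequently,
$$\log\frac{y_{n+1}}{y_n}=\frac{1+\frac{15}2\cos\log n+2\cos(2\log n)+O(1/\log N)}{n\log n}.$$
The two cosine terms give convergent series, by comparison with $\int^\infty t^{-1}\cos(kt)\,dt$. So $\log y_n\ge\frac12\log\log n-O(1)\to\infty$.

In this example $|\varepsilon_{n+1}-\varepsilon_n|=O(b_n)$. The vanishing variation in B4 therefore cannot be relaxed to bounded variation over $b$-windows, even under A1–A3.

## 7. Conclusions

We characterized the Lipschitz scaling limits that guarantee stability of two-timescale stochastic approximation, with no assumption on the form of the fast dynamics. A certificate $(V,W)$ is necessary and sufficient for each regular pair of step-size sequences. A certificate with $W=0$ is necessary and sufficient for all pairs at once.

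The converse uses either a sublinear perturbation of the mean field or a bias that is small relative to the iterates. We have not determined whether it remains true when the mean field must be globally Lipschitz and the noise must also satisfy A2.
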